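# Covariate-Adjusted Area Under the Curve Tests for Recurrent Events Are Asymptotically Maximin Under Bounded Waning and Bounded Excess Mortality

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the curve (AUC) of the mean cumulative function is valued for its interpretation, but is considered vulnerable to differences in mortality. We show that it solves an optimal testing problem in which such differences are allowed. Suppose that treatment can raise any subject's death hazard by at most $\delta_0$, in a way that may depend on unobserved prognosis, and that an initial log rate reduction $\theta$ can wane at a bounded rate. Fix the placebo event rate and a bound on the overdispersion left after covariate adjustment. As $\theta\to0$, under moment conditions and with finitely many administrative follow-up times, a one-sided covariate-adjusted comparison of individual AUCs, with placebo events discounted at rate $\delta_0$, has the largest guaranteed power among all tests and all allocation rules. The optimal time window and the minimal sample size are explicit. When the window $\theta/\delta_0$ tends to zero, the test is asymptotically most powerful against each alternative that has bounded intensities, a positive initial event rate, an immediate effect on events, and a death hazard bounded away from zero and essentially unchanged by treatment. The necessary sample size is then proportional to $\delta_0/\theta^3$, and we give the exact constant.

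**Keywords:** Area Under the Curve · Covariate Adjustment · Maximin Test · Recurrent Events · Sample Size · Terminal Event

## 1 Introduction

Trials in heart failure, asthma and multiple sclerosis often count every episode that a subject experiences. The usual analysis is the Lin-Wei-Yang-Ying (LWYY) model, in which the mean cumulative functions (MCFs) of the two arms are proportional (Lin et al., 2000). Two things can make the observed rate ratio drift during follow-up. The benefit of treatment may wane. Treatment may also change who dies, and so change who remains to have events.

Claggett et al. (2022) proposed the area under the MCF as a summary that does not need proportionality. Sun et al. (2024) made its estimation more precise by nonparametric covariate adjustment. In their simulations the AUC was more powerful than LWYY when the effect diminished over time, and a shorter window increased its power further. They recommended it mainly when mortality is low and balanced, noted its sensitivity to the window, and left sample size calculation for future work. These observations raise one question: is there a clinically relevant problem for which the AUC is the best possible analysis?

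Earlier work does not answer it. Efficiency theory for recurrent events concerns a given estimand or regression model (Baer et al., 2023; Cortese and Scheike, 2026). Work on power and window selection for survival outcomes compares tests within particular families (Zucker and Lakatos, 1990; Tian et al., 2018; Sun, Schaubel and Tchetgen Tchetgen, 2025; Meng et al., 2026). While-alive estimands (Mao, 2023) can differ between arms when only survival is affected. Separable-effect methods avoid that problem, under conditions that exclude unmeasured common causes of events and death (Janvin et al., 2024; Huang et al., 2026).

We allow such common causes and bound only the speed of the drift. With a suitable window, the covariate-adjusted AUC test controls the type I error and has a guaranteed local power over a nonparametric class specified by an event rate and an overdispersion bound (Theorem 1). No test and no allocation rule has a better guarantee (Theorem 2). For short windows and bounded intensities, the test is most powerful against each alternative with an immediate effect on events and a negligible effect on mortality, however events and death depend on each other (Theorem 3).

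Several ideas are borrowed. Least favorable pairs go back to Huber (1965). That triangular weights balance variance against a linearly growing bias is known from approximately linear models (Sacks and Ylvisaker, 1978; Donoho, 1994; Armstrong and Kolesár, 2018). Armstrong and Kolesár (2021) carried that theory to finitely many approximate moment conditions, and theirs is the closest earlier result. The adjustment follows Ye et al. (2023), and the treatment of arbitrary designs follows the idea of Armstrong (2022). What is new is that the optimal statistic is the AUC, even with overdispersion and covariates, and that the bounds hold under a subject-level causal null. This null is much smaller than a moment model, so the proofs must construct death mechanisms that imitate a real benefit without revealing themselves in the mortality data.

Section 2 defines the test and states the theorems. Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the Supplementary Materials.

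## 2 Optimality of the Area Under the Mean Cumulative Function

An event at time $t$ adds $(\tau-t)_+$ to the area over $[0,\tau]$. A true benefit and a spurious one caused by death are furthest apart at randomization, when nobody has yet died, and the gap between them can close linearly. The evidence carried by an event should therefore decline linearly with its time, just as its contribution to the area does.

### 2.1 Data and Hypotheses

Let $X$ be a bounded vector of baseline covariates, with a fixed distribution and with $\mathbb E(XX^T)$ nonsingular. The randomization stratum $S$ and the administrative follow-up time $C\in(0,L]$ each take finitely many values, all with positive probability. Their indicators lie in the linear span of the components of $X$, and hence so does the constant.

For placebo ($j=0$) and treatment ($j=1$), let $D^j$ be the time of death. Dropout may be counted as death. Let $N^j(t)$ be the number of recurrent events observed by time $t$, so that $N^j$ is constant after $D^j\wedge C$. A *population* is a distribution of $(X,N^0,D^0,N^1,D^1)$, from which $n$ subjects are drawn independently. Subject $i$ receives arm $I_i$. We observe $X_i$, $I_i$, and that arm's events and death up to $C_i$.

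The *causal null hypothesis* says that treatment does not alter recurrent events except through death.

> $H_0$: There is an unobserved variable $W$ that determines $X$ and a counting process $N^*$, such that $N^j(t)=N^*(t\wedge D^j\wedge C)$. The hazards of $D^j$ given $W$ satisfy $h_1(t\mid W)\le h_0(t\mid W)+\delta_0$.

For example, treatment may be dangerous only during an unobserved deterioration that would have led to a hospitalization.

Write $\mu_j(dt\mid c)=\mathbb E\{dN^j(t)\mid C=c\}$. Under $H_0$ and for $t\le c$, this equals $\mathbb E\{e^{-\int_0^th_j}\,dN^*(t)\mid C=c\}$. Thus $H_0$ implies the weaker *marginal null hypothesis*
$$\bar H_0:\quad \mu_1(dt\mid c)\ge e^{-\delta_0t}\mu_0(dt\mid c)\quad\text{for all }c.$$
For $\theta>0$, the alternative is
$$H_1:\quad \mu_1(dt\mid c)\le e^{-\theta+\delta_1t}\mu_0(dt\mid c)\quad\text{for all }c.$$
Here $\delta_1$ bounds how fast the benefit wanes or is masked by longer survival. Both $\delta_0$ and $\delta_1$ are nonnegative, and we put $\delta=\delta_0+\delta_1$. With $\delta_0=0$, the null includes the usual hypothesis of no effect. With $\delta_1=0$, the alternative includes proportional MCFs.

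### 2.2 The AUC Test

#### 2.2.1 Preparation

We use the two customary planning values. One is a placebo event rate $\lambda(t)$, bounded and positive on $(0,L]$. The other is an overdispersion $\phi\ge0$. For a weight $v(t,c)$, define
$$\langle v\rangle_c=\int_0^cv(t,c)\lambda(t)\,dt,\qquad Q(v)=\mathbb E\{\langle v^2\rangle_C+\phi\langle v\rangle_C^2\}.$$
Let $b(c)\in(0,\theta]$ be the unique solution of $b+\phi\langle(b-\delta t)_+\rangle_c=\theta$, and set
$$w(t,c)=\{b(c)-\delta t\}_+,\qquad a(c)=\langle w\rangle_c,\qquad \tau(c)=b(c)/\delta,\qquad J=Q(w).$$
If $\delta=0$, take $\tau=\infty$. If $\delta>0$, then $\int w\,dN=\delta\int_0^{\tau}N(t)\,dt$, a multiple of the subject's own AUC. The window solves
$$\tau+\phi\,U_c(\tau)=\theta/\delta,\tag{1}$$
where $U_c(\tau)=\langle(\tau-t)_+\rangle_c$ is the planned placebo AUC.

We have $\theta-\delta t\le w+\phi a$, with equality wherever $w>0$. Together with the Cauchy-Schwarz inequality for $Q$, this gives
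$$\mathbb E\langle w\cdot(\theta-\delta t)\rangle_C=J,\qquad J(v):=\frac{\{\mathbb E\langle v\cdot(\theta-\delta t)\rangle_C\}_+^2}{Q(v)}\le J\quad\text{for }v\ge0.\tag{2}$$

#### 2.2.2 Covariate-Adjusted Test

Define the derived outcomes
$$Y^1=\int w\,dN^1,\qquad Y^0=\int w\,e^{-\delta_0t}\,dN^0,$$
and let $Y_i=Y_i^{I_i}$. Let $\hat\beta_j$ be the least squares coefficient of $Y_i$ on $X_i$ among the $n_j$ subjects of arm $j$, and let $\bar X$ be the mean of all $X_i$. Put
$$\hat\Delta=\bar X^T(\hat\beta_0-\hat\beta_1),$$
$$\hat s^2=\sum_j\frac{n}{n_j^2}\sum_{i:I_i=j}(Y_i-X_i^T\hat\beta_j)^2+\frac1n\sum_i\{(X_i-\bar X)^T(\hat\beta_0-\hat\beta_1)\}^2 .$$
The *AUC test* rejects when $\mathcal T=\sqrt n\,\hat\Delta/\hat s$ exceeds $z_\alpha$, the upper $\alpha$ quantile of the standard normal distribution $\Phi$. When $\delta_0=0$ and nobody is censored inside the window, it is the test of Sun et al. (2024) for the difference of AUCs, with the strata among the covariates and with the slopes and variance written in ordinary least squares form.

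The population and $(\theta,\delta_0,\delta_1)$ may depend on $n$. We use three conditions.

**(C1) Randomization.** Given $S_1,\dots,S_n$, the assignments are independent of all covariates and potential outcomes. Within each stratum the arm sizes differ by $O_p(\sqrt n)$.

**(C2) Moments.** There is a constant $K$ such that $\mathbb E\{N^j(L)^3\int v\,dN^j\}\le K\,\mathbb E\langle v\rangle_C$ for $j=0,1$ and all $v\ge0$, and
$$s^2:=2\min_\beta\sum_j\operatorname{Var}(Y^j-X^T\beta)\ge J/K .$$

**(C3) Planning values.** Uniformly on $[0,c]$, $\mu_0(dt\mid c)\ge\{1-o(1)\}\lambda(t)\,dt$. Uniformly over bounded $v\ge0$,
$$\min_\beta\frac12\sum_j\operatorname{Var}\Big(\int v\,dN^j-X^T\beta\Big)\le\{1+o(1)\}Q(v).$$

Condition (C1) covers equal allocation by simple randomization, stratified permuted blocks and minimization (Hu et al., 2023). Condition (C3) says that $\phi$ bounds the overdispersion left after adjustment. It holds, for instance, if given $C$ both arms have rate $\{1+o(1)\}\lambda$ and pair correlation at most $1+\phi$. It requires neither Poisson events nor rare deaths.

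Power is studied in the local regime
$$\theta\to0,\qquad nJ/4\to\kappa^2,\quad 0<\kappa<\infty.\tag{3}$$
This regime includes fixed windows, where $\delta$ is of order $\theta$, as well as shrinking windows.

**Theorem 1.** *Assume (C1) and (C2).*

*(a) If $nJ/\theta^2\to\infty$, then $\limsup\mathbb P(\mathcal T>z_\alpha)\le\alpha$ under $\bar H_0$, and hence under $H_0$.*

*(b) If (3) and (C3) hold, then $\liminf\mathbb P(\mathcal T>z_\alpha)\ge\Phi(\kappa-z_\alpha)$ under $H_1$.*

Part (a) applies under (3), and also when the weight does not change with $n$. It does not need correct planning values. The proof is in Section A of the Supplementary Materials.

### 2.3 Optimality Among All Tests and Designs

A *design* is any rule that chooses $I_i$ from $X_1,\dots,X_n$, an independent random seed, and the complete observed records of subjects $1,\dots,i-1$. Unequal, covariate-adaptive and response-adaptive allocation are all included. A *test* is any decision based on the observed data and the seed.

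We call a null sequence $P_n$ and an alternative sequence $P_n'$ a *least favorable pair* if the following statements hold under every design.

1. Every test whose rejection probability under $P_n$ has limit superior at most $\alpha$ has power with limit superior at most $\Phi(\kappa-z_\alpha)$ under $P_n'$.
2. Any two such tests whose powers tend to $\Phi(\kappa-z_\alpha)$ make the same decision with probability tending to one, under both sequences.

#### 2.3.1 Windows of Any Length

In a *reference model*, events given $(X,Z)$ are Poisson with rate $Z\lambda(t)$ on $[0,C]$. The frailty $Z\ge0$ is bounded, with $\mathbb E(Z\mid C)=1$ and $\mathbb E\{\operatorname{Var}(Z\mid X)\mid C\}=\phi$. Writing $m(X)=\mathbb E(Z\mid X)$, we require that each $m(X)\mathbb I(C=c)$ be linear in $X$. A reference model always exists: take $Z$ independent of $X$, with mean one and values in $\{0,1+\phi\}$.

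**Theorem 2.** *Assume (3), and fix any reference model.*

*(a) It can be perturbed into a least favorable pair with $P_n$ in the causal null $H_0$ and $P_n'$ in $H_1$. Both sequences satisfy (C2) and (C3), and in each the two arms have identical survival curves. If $\delta_1=0$, the MCFs under $P_n'$ are exactly proportional.*

*(b) Let $\delta_1=0$, and let $P_n'$ be the reference model without deaths, with rate $Ze^{-\theta}\lambda$ in the treatment arm. Then $P_n'$ satisfies (C2) and (C3), and it forms a least favorable pair with a sequence in $\bar H_0$ that satisfies (C2).*

Theorems 1 and 2 show that the AUC test is asymptotically maximin over the populations satisfying (C2) and (C3). It is valid under the large null $\bar H_0$, and its guarantee cannot be improved even by a test that is valid only under $H_0$. Joint modeling of death, nonlinear adjustment and adaptive allocation cannot raise the guarantee either.

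In particular, as $\theta\to0$, the smallest total sample size with which any method guarantees power $1-\gamma>\alpha$ is asymptotically
$$n^*=\frac{4(z_\alpha+z_\gamma)^2}{J}.\tag{4}$$
For $\delta=0$ and $C=L$, this is $4(z_\alpha+z_\gamma)^2(\phi+1/\langle1\rangle_L)/\theta^2$, the local form of the negative binomial formula (Keene et al., 2007). The proof of Theorem 2 is in Sections B and C of the Supplementary Materials.

#### 2.3.2 Short Windows

Theorem 2(a) concerns the worst case. When $\theta$ is small compared with $\delta_0$, the AUC test is optimal at each alternative separately.

Let $\delta_1=0$, so that $\delta=\delta_0$. Consider a subject at risk at time $t$, with covariates $x$ and a set $H$ of earlier event times. Under placebo, let the event intensity be $\nu(t,H,x)$ and the death hazard be $h(t,H,x)$. Under treatment, let them be $\nu(t,H,x)e^{-\theta g_n(t,H,x)}$ and $\tilde h_n(t,H,x)$.

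**(C4) Intensities.** For some $K\ge1$,
$$0\le\nu\le K,\qquad |g_n|\le K,\qquad 1/K\le h\le K,\qquad \sup|\tilde h_n-h|=o(\delta).$$
As $t\downarrow0$, $\nu(t,\emptyset,x)\to\lambda_0(x)$ and $g_n(t,\emptyset,x)\to1$, uniformly in $x$ and $n$. The initial rate $\bar\lambda=\mathbb E\lambda_0(X)$ is positive.

Within these bounds, events may provoke further events or death, and the treatment effect may vary with time and history or change sign. We use the planning values $\lambda\equiv\bar\lambda$ and $\phi=0$, so that $\tau=\theta/\delta$.

**Theorem 3.** *Suppose that $\delta$ is bounded, $\tau=\theta/\delta\to0$, and $n\bar\lambda\theta^3/(12\delta)\to\kappa^2\in(0,\infty)$. Let $P_n'$ be any sequence satisfying (C4).*

*(a) Under (C1), the power of the AUC test tends to $\Phi(\kappa-z_\alpha)$.*

*(b) $P_n'$ forms a least favorable pair with a sequence in the causal null $H_0$. This sequence satisfies (C2) and the two-sided bound $|h_1(t\mid W)-h_0(t\mid W)|\le\delta$.*

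The AUC test does not use $\nu$, $h$ or $g_n$, yet no valid test tailored to them is asymptotically more powerful. At every such alternative, the necessary and sufficient sample size is asymptotically
$$n^*=\frac{12\,\delta_0\,(z_\alpha+z_\gamma)^2}{\bar\lambda\,\theta^3}.\tag{5}$$
The proof is in Section D of the Supplementary Materials.

## 3 Examples

### 3.1 A Planning Calculation

Take a constant rate $\lambda=0.5$ per year, three years of follow-up, $\theta=0.3$, one-sided level 0.025 and power 0.9. Suppose that adjustment reduces $\phi$ from 2 to 1.

Table 1 evaluates (1) and (4). Its last column replaces $J$ by $J(v)$ with $v\equiv1$ and $\phi=1$. This weight gives the total event count, on which LWYY is based when follow-up is common and nobody dies. The entries are first-order formulas, not simulation results.

**Table 1.** Total sample sizes, rounded to the nearest ten. Each AUC test uses its own optimal window.

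| $\delta$ per year | $\tau$ (adjusted) | Adjusted AUC | Unadjusted AUC | Adjusted total count |
|---|---|---|---|---|
| 0 | $\infty$ | 780 | 1250 | 780 |
| 0.05 | 3.30 | 1270 | 1930 | 1380 |
| 0.10 | 2.00 | 1800 | 2530 | 3110 |
| 0.20 | 1.16 | 2800 | 3600 | no guarantee |

A window beyond the end of follow-up causes no difficulty, because each subject's curve is constant after $C$.

### 3.2 COPERNICUS

Sun et al. (2024) report an adjusted AUC ratio of 0.805 for this trial, with upper confidence limit 0.928 at $\tau=2.2$ years.

Suppose that the inequality in $\bar H_0$ holds for the uncensored MCFs and that the placebo event rate is nonincreasing. The mean of $t$ under the weight $(\tau-t)\mu_0(dt)$ is then at most $\tau/3$. By Jensen's inequality, the AUC ratio is at least $e^{-\delta_0\tau/3}$. Taking their interval as given, selective mortality could explain the result only if treatment raised some subjects' death hazard by more than 0.10 per year.

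### 3.3 Practical Implications

Equation (1) turns the choice of window into a statement about $\theta/\delta$, the shortest time in which drift could erase the effect. Better covariates reduce $\phi$ and lengthen the optimal window.

The window need not be chosen precisely. Take a constant rate, $\phi=0$ and sufficiently long follow-up. Using $r$ times the optimal window gives $J(v)/J=r(3-r)^2/4$ for $0<r<3$, which exceeds 0.92 for $0.7\le r\le1.3$. In the same setting, an event count truncated at the best possible time has efficiency $8/9$.

## 4 Discussion

The AUC was proposed for its interpretation. The results above give it a second justification: when the rate ratio can drift at a bounded speed, its linear weighting gives the best local power guarantee. The same calculation determines the window and the sample size. Formula (5) also shows the cost of not knowing how treatment affects individual mortality. For fixed $\delta_0$, halving a small effect multiplies the required sample size by eight rather than four.

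The results have several limitations.

- They are asymptotic and concern one-sided tests. We have not studied finite-sample accuracy.
- The bounds $\delta_0$ and $\delta_1$ must be supplied by the investigator. Theorem 2 shows that equal survival curves do not justify taking $\delta_0=0$.
- The power statements require a benefit that is present from the start, so delayed effects are not covered.
- For long windows under the causal null, we prove maximin optimality but not optimality at each alternative.
- When censoring occurs inside the window, our statistic uses each subject's observed curve with a window that depends on follow-up. We do not claim that the Ghosh and Lin (2000) estimator is optimal in that case.

Two-sided estimation, and adaptation to unknown $\theta/\delta$, are natural next questions.

# Supplementary Materials

## A Proof of Theorem 1

Let $\Delta=\mathbb EY^0-\mathbb EY^1$.

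**Lemma A.** *Under (C1), (C2) and $nJ/\theta^2\to\infty$, we have $\sqrt n(\hat\Delta-\Delta)/s\overset d\to N(0,1)$ and $\hat s/s\overset p\to1$.*

*Proof.* The argument is that of Ye et al. (2023), adapted to outcomes that change with $n$.

Since $(Y^j)^2\le N^j(L)\int w^2dN^j$ and $Y^j\le\theta N^j(L)$, condition (C2) gives $\mathbb E(Y^j)^2\le KJ$ and $\mathbb E(Y^j)^4\le K\theta^2J$. Divide the outcomes by $\sqrt J$. Their second moments are then bounded, their fourth moments are $o(n)$, and $s^2\ge1/K$.

Let $\beta_j$ be the population least squares coefficient, which is bounded. Put $e^j=Y^j-X^T\beta_j$ and $d=(X-\mathbb EX)^T(\beta_0-\beta_1)$. Then $\mathbb E(Xe^j)=0$, and so $\mathbb E(e^j\mid S)=0$. The minimum defining $s^2$ is attained at $(\beta_0+\beta_1)/2$, which gives
$$s^2=2\mathbb E(e^0)^2+2\mathbb E(e^1)^2+\mathbb Ed^2 .$$

Let $\mathcal G$ be generated by all strata and assignments. Given $\mathcal G$, subjects are independent and follow their stratum-specific distributions. Computing conditional means and variances and using (C1), we obtain for any subject-level variable $f$
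$$\frac1n\sum_{i:I_i=j}f_i=\frac12\mathbb Ef+O_p\{(\mathbb Ef^2/n)^{1/2}\}.$$
Apply this to $1$, $(e^j)^2$ and the entries of $X$, $XX^T$ and $Xe^j$. It follows that $\hat\beta_j-\beta_j=O_p(n^{-1/2})$, that each arm mean of $X$ is $\bar X+O_p(n^{-1/2})$, and that $\hat s^2-s^2=o_p(1)$. The fitted residuals sum to zero in each arm, so
$$\sqrt n(\hat\Delta-\Delta)=\frac1{\sqrt n}\sum_i\{2(1-I_i)e_i^0-2I_ie_i^1+\tilde d_i\}+\frac1{\sqrt n}\sum_i\mathbb E(d_i\mid S_i)+o_p(1),$$
where $\tilde d=d-\mathbb E(d\mid S)$.

Given $\mathcal G$, the terms of the first sum are independent and centered, with fourth moments $o(n)$. Because $\tilde d$ is linear in $X$, it is uncorrelated with $e^j$. The conditional variance of the first normalized sum is therefore
$$2\mathbb E(e^0)^2+2\mathbb E(e^1)^2+\mathbb E\tilde d^2+o_p(1).$$
The second sum is $\mathcal G$-measurable and has bounded, centered, independent terms. Along any subsequence on which the two variances converge, Lyapunov's theorem and conditioning in the characteristic function give independent normal limits. Their variances add to the limit of $s^2$. ∎

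Under $\bar H_0$ we have $\Delta\le0$, which proves (a).

For (b), note that $\delta t\le\theta$ wherever $w>0$. On that set,
$$e^{-\delta_0t}-e^{-\theta+\delta_1t}\ge e^{-\theta}(\theta-\delta t)\ge0 .$$
Hence $H_1$, (C3) and (2) give $\Delta\ge\{1-o(1)\}J$. Also
$$\Big|Y^0-\int w\,dN^0\Big|\le\theta\int w\,dN^0,$$
and the right side has $L^2$ norm $O(\theta\sqrt J)$ by (C2). Condition (C3) with $v=w$ thus gives $s^2\le\{4+o(1)\}J$. So $\liminf\sqrt n\Delta/s\ge\kappa$, and Lemma A completes the proof. ∎

## B Comparing Two Populations Under an Arbitrary Design

A subject's *record* is his or her observed outcome, possibly enlarged by unobserved variables. Let $F_j(\cdot\mid x)$ and $F_j'(\cdot\mid x)$ be its distributions in arm $j$ under two sequences of populations $F$ and $F'$.

**Lemma B.** *(i) Suppose that the Kullback-Leibler divergence between $F_j(\cdot\mid x)$ and $F'_j(\cdot\mid x)$ is $o(1/n)$, uniformly in $j$ and $x$. Then under every design the total variation distance between the two trials tends to zero.*

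*(ii) Suppose that these distributions are equivalent, with $\ell_j=\log(dF_j'/dF_j)$, and that for each real $\omega$, uniformly in $j$ and $x$,*
$$\mathbb E_F(e^{\mathrm i\omega\ell_j}\mid X=x)=1-(\omega^2+\mathrm i\omega)q_n(x)/8+o(1/n).\tag{B1}$$
*Suppose also that $q_n\ge0$, $\sup_xq_n(x)=O(1/n)$ and $n\mathbb Eq_n(X)/4\to\kappa^2>0$. Then $F$ and $F'$ form a least favorable pair, whichever is taken as the null.*

*Proof.* The covariate distribution and the assignment rule are the same in both trials. Part (i) follows from the chain rule for the divergence and Pinsker's inequality.

For (ii), the log likelihood ratio of the trial is $\Lambda_n=\sum_i\ell_{I_i}$, where the $i$th term is evaluated at subject $i$. Define
$$M_k=\exp\sum_{i\le k}\{\mathrm i\omega\ell_{I_i}+(\omega^2+\mathrm i\omega)q_n(X_i)/8\}.$$
These variables are uniformly bounded. Conditioning on all covariates, the seed and the first $k-1$ records fixes $I_k$. Hence (B1) gives $\mathbb E(M_k-M_{k-1})=o(1/n)$ uniformly in $k$, and so $\mathbb EM_n\to1$. The sum $\sum_iq_n(X_i)$ is bounded and tends to $4\kappa^2$ in probability. Therefore $\Lambda_n\overset d\to N(-\kappa^2/2,\kappa^2)$ under $F$.

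By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), this limit implies that the trials are mutually contiguous and that $-\Lambda_n\overset d\to N(-\kappa^2/2,\kappa^2)$ under $F'$. The two roles are thus symmetric, and we take $F$ as the null.

Let $c_*=\kappa z_\alpha-\kappa^2/2$. The test $\psi^*=\mathbb I(\Lambda_n>c_*)$ has limiting size $\alpha$ and limiting power $\Phi(\kappa-z_\alpha)$. For any test $\psi$,
$$0\le\mathbb E_F\{|\psi^*-\psi|\,|e^{\Lambda_n}-e^{c_*}|\}=\mathbb E_{F'}(\psi^*-\psi)-e^{c_*}\mathbb E_F(\psi^*-\psi).$$
This gives the power bound. If $\psi$ attains the bound, the middle expression tends to zero. Since $\Lambda_n$ has a continuous limit distribution, $\psi=\psi^*$ with probability tending to one under $F$, and by contiguity under $F'$. ∎

Replacing either member of a least favorable pair by a sequence that is close in the sense of (i) leaves the pair least favorable.

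We also need a standard Poisson identity. If $\Pi$ is a Poisson process with rate $K'\lambda$ on $[0,c]$, then
$$\mathbb E\Big\{\Pi(c)^3\int v\,d\Pi\Big\}=K'\langle v\rangle_c\,\mathbb E\{\Pi(c)+1\}^3 .\tag{B2}$$
The first part of (C2) therefore holds for any process whose events can be realized as a subset of those of $\Pi$. This includes every process with intensity at most $K'\lambda$.

## C Proof of Theorem 2

Write $\bar t=t\wedge\tau(C)$. Then $w=b-\delta\bar t$ and $\delta_0\bar t\le\theta$. Since each value of $C$ has positive probability,
$$\langle w^2\rangle_c=O(J),\qquad a(c)^2\le\langle1\rangle_c\langle w^2\rangle_c=O(J),\qquad a(c)=O(\theta).$$
By (3), $\theta J=o(1/n)$. Put $\sigma_0=1$ and $\sigma_1=-1$, and take $n$ large.

**Step 1: the null.** Draw $W=(X,Z,N^*)$ from the reference model. Under treatment, give every subject the death hazard $\delta_0\mathbb I\{t\le\tau(C)\}$. Under placebo, subjects with $N^*(C)>0$ survive follow-up, while those with $N^*(C)=0$ die by time $t\le C$ with probability
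$$(1-e^{-\delta_0\bar t})/\pi(C),\qquad \pi(c)=\mathbb P\{N^*(C)=0\mid C=c\}.$$
Since $\pi$ is bounded away from zero, this probability is $O(\theta)$.

Call this population $P_n$. It lies in $H_0$ because $h_1\le\delta_0\le h_0+\delta_0$. Given $C$, both arms have survival function $e^{-\delta_0\bar t}$.

**Step 2: the alternative.** Let $\eta=\tanh(\phi a/2)/\phi$, with $\eta=a/2$ if $\phi=0$. In arm $j$, make three changes:

- Multiply the conditional distribution of $Z$ given $X$ by the density $1+\sigma_j\eta\{Z-m(X)\}$.
- Replace the Poisson rate by $Ze^{\sigma_jw/2}\lambda$.
- In the placebo death mechanism, replace $\pi$ by the new probability $\pi'$ of having no event.

Call the result $P_n'$. Both arms again have survival function $e^{-\delta_0\bar t}$.

The mean frailty given $C$ is now $1+\sigma_j\eta\phi$, and $(1-\eta\phi)/(1+\eta\phi)=e^{-\phi a}$. Placebo deaths remove no events. Hence
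$$\log\frac{\mu_1(dt\mid C)}{\mu_0(dt\mid C)}=-\delta_0\bar t-w-\phi a=-\theta+\delta_1\bar t .$$
So $P_n'$ lies in $H_1$, and its MCFs are proportional if $\delta_1=0$.

**Step 3: conditions (C2) and (C3).** In the reference model, the conditional mean of $\int v\,dN^*$ given $X$ is $m(X)\langle v\rangle_C$. This is linear in $X$, and the mean squared residual is $Q(v)$.

In each arm of $P_n$ and $P_n'$, the first and second factorial moment densities given $X$ equal those of the reference model times $1+O(\theta)$, uniformly. Using $\langle v\rangle_c^2\le\langle1\rangle_c\langle v^2\rangle_c$, we see that both
$$\mathbb E\Big\{\int v\,dN^j-m(X)\langle v\rangle_C\Big\}^2\quad\text{and}\quad\mathbb E\operatorname{Var}\Big(\int v\,dN^j\,\Big|\,X\Big)$$
equal $\{1+O(\theta)\}Q(v)$, uniformly in $v\ge0$. This gives (C3) and $s^2=\{4+o(1)\}J$. The rest of (C2) follows from (B2).

**Step 4: the likelihood ratio.** Let $P_n''$ make only the first two changes of Step 2, and enlarge each record by $(Z,N^*)$. The death mechanisms of $P_n$ and $P_n''$ agree. With $r=\sigma_jw/2$, their log likelihood ratio is therefore
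$$\ell_j=\int r\,dN^*-Z\langle e^r-1\rangle_C+\log[1+\sigma_j\eta\{Z-m(X)\}].$$
Under $P_n$,
$$\mathbb E(e^{\mathrm i\omega\ell_j}\mid X,Z)=\exp\{Z\langle e^{\mathrm i\omega r}-1-\mathrm i\omega(e^r-1)\rangle_C\}\,[1+\sigma_j\eta\{Z-m(X)\}]^{\mathrm i\omega}.$$
Use the expansions
$$e^{\mathrm i\omega r}-1-\mathrm i\omega(e^r-1)=-(\omega^2+\mathrm i\omega)r^2/2+O(|r|^3),$$
$$(1+y)^{\mathrm i\omega}=1+\mathrm i\omega y-(\omega^2+\mathrm i\omega)y^2/2+O(|y|^3),$$
together with $\eta=a/2+O(a^3)$, and average over $Z$. The term linear in $y$ vanishes. We obtain (B1), with remainder $O(\theta J)$ and
$$q_n(X)=m(X)\langle w^2\rangle_C+a(C)^2\operatorname{Var}(Z\mid X),\qquad \mathbb Eq_n(X)=J .$$

The populations $P_n''$ and $P_n'$ differ only in the probability that an event-free placebo subject dies. Given death, its time has the same distribution in both. If $\delta_0=0$, the populations coincide. Otherwise the two probabilities are $p=O(\theta)$ and $p'=p\pi/\pi'=p\{1+O(a)\}$. The divergence is then at most
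$$\frac{(p-p')^2}{p'(1-p')}=O(\theta a^2)=o(1/n).$$
Lemma B proves (a).

**Step 5: part (b).** Start from the stated $P_n'$. Make the first two changes of Step 2 with $-\sigma_j$ in place of $\sigma_j$, keeping the factor $e^{-\theta}$ in the treatment arm. The resulting population has log rate ratio
$$-\theta+w+\phi a=-\delta_0\bar t\ge-\delta_0t,$$
so it lies in $\bar H_0$. Step 3 applies to both populations. The expansion in Step 4 holds under $P_n'$, because the factor $e^{-\theta}$ changes $q_n$ by only $O(\theta J)$. Lemma B(ii) completes the proof. ∎

## D Proof of Theorem 3

Here $w(t)=(\theta-\delta t)_+$. For large $n$ the window ends before every follow-up time, so $J=\bar\lambda\theta^2\tau/3$ and (3) holds. In particular, $o(\theta^2\tau)=o(1/n)$. All bounds below are uniform in $x$, which we usually suppress.

We construct a null in which treatment raises the death hazard shortly before each event, and lowers it slightly at other times. This reproduces the benefit under $P_n'$ except near time zero, where too little time precedes the event.

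**Step 1: the extra hazard.** Choose a constant $c_0\in(0,1/2]$ with $c_0\delta\le1/(2K)$ for all $n$. Put
$$\varepsilon=2K\tau/c_0,\qquad \xi=\sup|\tilde h_n-h|+2K\delta\varepsilon=o(\delta),\qquad \delta'=\delta-\xi .$$
For large $n$, $\delta'\ge c_0\delta$. Let $\chi$ denote truncation to $[-c_0\delta,\delta']$. For a set of event times $H=\{t_1<\dots<t_k\}$ and $s\ge0$, define
$$u(s;H)=\chi\Big[\sum_{l=1}^k\frac{\theta\,g_n(t_l,\{t_1,\dots,t_{l-1}\})}{\varepsilon\wedge t_l}\,\mathbb I(t_l-\varepsilon\le s<t_l)\Big],\qquad A(H)=\int_0^\infty u(s;H)\,ds .$$
Each summand has $L^1$ norm at most $K\theta$, and $\chi$ is 1-Lipschitz.

Generate $N^*$ on $[0,C]$ with intensity $\nu e^{-w/2}$, ignoring death, and let $W=(X,N^*)$. Write $\mathbb E_{t,H}$ for expectation over the continuation of $N^*$ when its events in $(0,t]$ are $H$. Define
$$G(t,H)=\mathbb E_{t,H}\,e^{-\int_0^tu(s;N^*)ds},\qquad \bar u(t,H)=\frac{\mathbb E_{t,H}\{u(t;N^*)\,e^{-\int_0^tu(s;N^*)ds}\}}{G(t,H)} .$$

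Let $V$ be the number of events in $(t,t+\varepsilon]$. Then
$$\Big|\int_0^tu(s;N^*)\,ds-A(H)\Big|\le K\theta V,\qquad |u(t;N^*)|\le\delta V .$$
Under $\mathbb E_{t,H}$, $V$ is stochastically dominated by a Poisson variable with mean $K\varepsilon$. Its moment generating function and Jensen's inequality give, for large $n$ and all $(t,H)$,
$$\log G(t,H)=-A(H)+O(\theta\varepsilon),\qquad|\bar u(t,H)|\le2K\delta\varepsilon.\tag{D1}$$

**Step 2: the null.** Let $H_t$ be the set of events of $N^*$ before $t$. Set $N^j(t)=N^*(t\wedge D^j\wedge C)$, where the death hazards are
$$h_0(t\mid W)=h(t,H_t),\qquad h_1(t\mid W)=\tilde h_n(t,H_t)+u(t;N^*)-\bar u(t,H_t).$$
By (D1),
$$-c_0\delta-\xi\le h_1-h_0\le\delta'+\xi=\delta .$$
For large $n$, therefore, $|h_1-h_0|\le\delta$ and $h_1\ge1/(2K)-\xi>0$. This defines a population $P_n$ in $H_0$.

**Step 3: its observed intensities.** The placebo arm of $P_n$ has event intensity $\nu e^{-w/2}$ and death hazard $h$.

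For the treatment arm, let $f(t,H)$ be the density of the history $H$ of $N^*$ on $(0,t)$, multiplied by $\exp\{-\int_0^t(\tilde h_n-\bar u)(s,H_s)\,ds\}$. The relevant subdensities are as follows:

- For being alive at $t$ with history $H$, it is $f\,G(t,H)$.
- For that history followed by an event at $t$, it is $f\,\nu e^{-w/2}\,G(t,H\cup\{t\})$.
- For that history followed by death at $t$, it is $f\,G(t,H)\,\tilde h_n$, by the definition of $\bar u$.

Dividing by the first of these shows that the observed death hazard is exactly $\tilde h_n$. The observed event intensity is $\nu e^{-\theta g_n+w/2+\rho}$, where
$$\rho(t,H)=\theta g_n-w+\log\frac{G(t,H\cup\{t\})}{G(t,H)}=\theta g_n-w-\{A(H\cup\{t\})-A(H)\}+O(\theta\varepsilon).$$

**Step 4: the error $\rho$ is negligible.** There are three cases.

1. *$t<2\varepsilon$ and $H=\emptyset$.* Here $g_n=1+o(1)$ and $A(\{t\})=\min\{\theta g_n,\delta'(\varepsilon\wedge t)\}$. Since $\xi\varepsilon=o(\theta)$ and $\delta'\varepsilon\ge2K\theta$, we get $\theta g_n-A(\{t\})=w(t)+o(\theta)$. Hence $\rho=o(\theta)$.

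2. *$t\ge2\varepsilon$, and $H$ has at most one point in $(t-\varepsilon,t)$.* Adding $t$ changes $u$ only on $[t-\varepsilon,t)$. At most two summands are nonzero there. Each comes from an event later than $\varepsilon$, so each has absolute value at most $K\theta/\varepsilon=c_0\delta/2$. No truncation occurs, and $A(H\cup\{t\})-A(H)=\theta g_n$. As $w(t)=0$, we get $\rho=O(\theta\varepsilon)$.

3. *All other $(t,H)$.* The Lipschitz property gives $\rho=O(\theta)$. Either $t<2\varepsilon$ and an event has already occurred, or two events lie in $(t-\varepsilon,t)$. Under any bounded event intensity, Poisson domination shows that the expected time spent in these states is $O(\varepsilon^2)$.

Let $P_n''$ have event intensities $\nu e^{-w/2}$ and $\nu e^{-\theta g_n+w/2}$, and death hazards $h$ and $\tilde h_n$. Its placebo arm agrees with that of $P_n$. By the likelihood formula for counting processes (Andersen et al., 1993, Section II.7), the divergence in the treatment arm is
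$$\mathbb E_{P_n''}\Big\{\int_0^{D\wedge C}\nu e^{-\theta g_n+w/2}(e^\rho-1-\rho)\,dt\,\Big|\,X=x\Big\}=o(\theta^2\varepsilon)+O(\theta^2\varepsilon^2)=o(1/n).$$
By Lemma B(i), we may replace $P_n$ by $P_n''$.

**Step 5: the likelihood ratio.** Let $\nu_j$ be the event intensity of arm $j$ under $P_n'$. Under $P_n''$ it is $\nu_je^r$, where $r=-w/2$ for placebo and $r=w/2$ for treatment. The death hazards agree. The log likelihood ratio up to time $t$ is
$$\ell_j(t)=\int_0^tr\,dN-\int_0^{t\wedge D}(e^r-1)\nu_j\,ds,$$
and it is constant after $\tau$. Compensating the jumps of $e^{\mathrm i\omega\ell_j(t)}$ gives, under $P_n'$ and given $X=x$,
$$\mathbb Ee^{\mathrm i\omega\ell_j(\tau)}-1=\mathbb E\int_0^{\tau\wedge D}e^{\mathrm i\omega\ell_j(t-)}\{e^{\mathrm i\omega r}-1-\mathrm i\omega(e^r-1)\}\nu_j\,dt .$$

The integrand is always $O(\theta^2)$. With probability $1-O(\tau)$ there is neither an event nor a death before $\tau$. In that case $\ell_j(t)=O(\theta\tau)$ and $\nu_j=\lambda_0(x)+o(1)$. Hence (B1) holds with $q_n(x)=\lambda_0(x)\theta^2\tau/3$, whose mean is $J$. Lemma B shows that $P_n$ and $P_n'$ form a least favorable pair.

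**Step 6: moments and power.** Let $m_j(t)$ be the marginal event rate in arm $j$. Under both $P_n$ and $P_n'$, the observed intensities are bounded and $m_j(t)=\bar\lambda+o(1)$ uniformly on $(0,\tau]$. Pairs of distinct events contribute $O(\theta^2\tau^2)$ to $\mathbb E(Y^j)^2$, and $\mathbb E(Y^j\mid X)=O(\theta\tau)$. Thus $\mathbb E(Y^j)^2$ and $\mathbb E\operatorname{Var}(Y^j\mid X)$ both equal $\{1+o(1)\}J$, and $s^2=\{4+o(1)\}J$. Together with (B2), this verifies (C2) for both sequences and completes (b).

Under $P_n'$, the intensities of the two arms differ by $O(\theta)+o(\delta)$ at every history. The arms can therefore be coupled to agree on $[0,\tau]$ except with probability $O(\theta\tau)+o(\delta\tau)=o(\theta)$. Uniformly for $t\le\tau$, with the expectation taken in the placebo arm,
$$m_0(t)-m_1(t)=\mathbb E\{\nu(1-e^{-\theta g_n})\mathbb I(D\ge t)\}+o(\theta)=\bar\lambda\theta+o(\theta).$$
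It follows that
$$\Delta=\int_0^\tau w(t)\{e^{-\delta t}m_0(t)-m_1(t)\}\,dt=\bar\lambda\int_0^\tau w(t)^2dt+o(\theta^2\tau)=\{1+o(1)\}J .$$
So $\sqrt n\Delta/s\to\kappa$, and Lemma A proves (a). ∎
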